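# Gradient-Diverse Clones: Tight Limits of Gradient Diversity and Model Smoothness for Binary Classifiers in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The TRS defense of Yang et al. rests on the idea that smooth models with dissimilar gradients share few adversarial examples. *How different must $N$ such models be? Can they all be copies of one vulnerable model?* We answer both questions up to absolute constants, for binary classifiers in the Euclidean norm when the input dimension is unrestricted.

Suppose all pairwise gradient cosines are at most $\sigma\in[0,1/2]$ at every input, and put $\kappa=N/(1+(N-1)\sigma)$. We show that every $L$-Lipschitz, $\beta_0$-smooth logit has $N$ such copies once its input is padded with $\mathrm{poly}(N,L/\eta)$ coordinates, which the attacker may also perturb. The copies stay within $\eta$ of the logit and match its predictions wherever it is not arbitrarily close to zero. Their gradient norm is $O(\sqrt\kappa L)$ and their smoothness constant is $O(\kappa L^2/\eta+\sqrt\kappa\beta_0)$. For affine logits and small $\eta$, both orders are optimal. This determines how much of an attack's effect diversity and smoothness can force to be lost in transfer. For affine logits, the absolute cosines can also be made arbitrarily small, at the cost for $\kappa=N$ times logarithmic factors.

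## 1 Introduction

An adversarial example found for one model often fools another [3]. Several defenses therefore train ensembles whose members have dissimilar input gradients [1, 2, 5]. Yang et al. [1] support this approach with a bound on transferability between two models. It depends on the largest gradient cosine over the input space, a gradient bound $B$, and a smoothness constant $\beta$. Their Figure 1 explains why smoothness is included: two jagged decision boundaries can be orthogonal almost everywhere and still nearly coincide.

That picture leaves a quantitative problem. *How smooth must $N$ gradient-diverse models be before they are forced to differ? How much can a larger ensemble improve the guarantee?*

The difficulty is that similarity is constrained at every input. Adding a separate smooth oscillation to each copy of a model fails, because all the gradients coincide wherever the oscillations are simultaneously stationary. Letting the copies change one at a time does work. For an $L$-Lipschitz affine model and tolerance $\eta$, this costs $B\asymp NL$ and $\beta\asymp N^2L^2/\eta$. Elementary arguments only show that $\sqrt N L$ and $NL^2/\eta$ are necessary. If the larger costs were unavoidable, gradient diversity would be much stronger than those arguments suggest. We show that in high dimension the smaller costs suffice for nonpositive cosines.

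**Contributions.** Let $N\ge2$, $\sigma\in[0,1/2]$ and $\kappa=N/(1+(N-1)\sigma)$.

1. We clone any smooth Lipschitz binary classifier, on a padded input space, into $N$ models whose gradient cosines are at most $\sigma$ everywhere. Every attack transfers between the clones unless it starts or ends where the original logit is arbitrarily close to zero. The gradient and smoothness costs have optimal order for affine models and small $\eta$ (Theorems 1 and 2).
2. Suppose an attack of radius $\epsilon\le1/2$ moves the average logit by $L\epsilon$, and $B$ is at least a constant times $\sqrt\kappa L$. Over all dimensions, the loss in transfer that diversity and smoothness can guarantee is $\Theta(\min\{\sqrt\kappa L\epsilon,\ \kappa L^2/\beta\})$ (Corollary 2).
3. We treat the absolute cosine, which the TRS regularizer penalizes. For affine models it can be made arbitrarily small everywhere, at the cost for $\kappa=N$ times logarithmic factors (Theorem 3).

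### Related Work

Demontis et al. [4] linked gradient alignment to transferability. Later analyses study surrogate smoothness and flatness [8, 9], and recent work measures shared vulnerabilities across model pools [10]. Yang et al. [2] give conditions for ensemble robustness in terms of the summed gradient at an input. Our lower bound combines their law-of-cosines calculation with the classical Landau–Kolmogorov argument. The new part of this paper is the matching construction.

The closest observation is due to Ross et al. [6], in work on training with orthogonal gradients (see also [7]). They note that features which barely vary on the data, or a division of pixels among models, can yield orthogonality without meaningful diversity. Such models can still disagree under perturbation. Our clones agree over the whole input cube, including every value of the padding. We know of no earlier construction that achieves this with optimal dependence on $N$.

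Convex integration approximates short maps by Lipschitz maps whose derivative is orthogonal almost everywhere [12]. This suggests the factor $\sqrt N$, but it gives neither a smoothness bound nor a constraint at every point. Our construction borrows three ideas: flat regions as in gradient masking [11], a smoothed quantile as in differentiable top-$k$ layers [14], and the parallel transport map of Terng and Thorbergsson [13], which we discretize. The proofs are self-contained.

## 2 Transferability within Gradient-Diverse Ensembles

We first define the relevant model characteristics and then state the lower and upper bounds.

**Notations.** Inputs lie in a cube $\mathcal X=[-1,1]^d$ and labels are $y\in\{-1,1\}$. A model is a logit $f:\mathcal X\to\mathbb R$ and predicts $\operatorname{sign}f$. An ensemble $f_1,\dots,f_N$ has average $\bar f$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $N\ge2$ and $\sigma\in[0,1/2]$.

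### 2.1 Model Characteristics

**Definition 1 (Regularity).** A model is *$(B,\beta)$-regular* if $|\nabla f|\le B$ everywhere and $\nabla f$ is $\beta$-Lipschitz.

**Definition 2 (Gradient Diversity).** An ensemble is *$\sigma$-diverse* if, at every input, all its gradients are nonzero and
$$\nabla f_i\cdot\nabla f_j\le\sigma|\nabla f_i||\nabla f_j|\qquad(i\ne j).$$
Its *effective size* is $\kappa=N/(1+(N-1)\sigma)$.

Note that $\kappa\ge4/3$ and $\frac12\min\{N,1/\sigma\}\le\kappa\le\min\{N,1/\sigma\}$.

Yang et al. place their assumptions on losses. Under the logistic loss $\log(1+e^{-yf})$, the loss gradients have the same cosines as the logit gradients for both labels. Definition 2 therefore says that their upper loss gradient similarity is at most $\sigma$ for every pair. A $(B,\beta)$-regular logit has a $(B,\beta+B^2/4)$-regular loss. Hence, for $\eta\le1$, the regularity bounds of Theorems 2 and 3 also hold for the losses.

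### 2.2 Definition of the Transfer Gap and of Clones

*How much of an attack's effect on one member can fail to reach another?*

**Definition 3 (Transfer Gap).** The transfer gap at radius $\epsilon$ is
$$\Delta_\epsilon=\max_{i,j}\ \sup_{|x'-x|\le\epsilon}\Big[\big(f_i(x')-f_i(x)\big)-\big(f_j(x')-f_j(x)\big)\Big].$$
The ensemble is *$(L,\epsilon)$-sensitive* if $|\bar f(x')-\bar f(x)|\ge L\epsilon$ for some $x,x'$ with $|x'-x|\le\epsilon$ such that the ball of radius $2\epsilon$ about $x$ lies in $\mathcal X$.

A defender wants a large gap. Sensitivity fixes the scale and excludes nearly constant ensembles.

**Definition 4 (Clone).** A model $f$ on the padded cube $\mathcal X\times[-1,1]^m$ is an *$(\eta,\nu)$-clone* of $h:\mathcal X\to\mathbb R$ if, for all $(x,z)$,
$$|f(x,z)-h(x)|\le\eta,\qquad\text{and}\qquad \operatorname{sign}f(x,z)=\operatorname{sign}h(x)\ \text{ whenever }|h(x)|\ge\nu .$$

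Gradients, smoothness and attacks always involve all $d+m$ coordinates. We regard $h$ as a model on the padded cube that ignores $z$.

### 2.3 Lower Bound of the Transfer Gap

**Theorem 1 (Lower Bound).** Let $L,\epsilon>0$. In any dimension, an $(L,\epsilon)$-sensitive, $\sigma$-diverse ensemble of $(B,\beta)$-regular models satisfies
$$B\ge\sqrt\kappa L,\qquad \Delta_\epsilon\ge\min\Big\{\frac{\sqrt\kappa L\epsilon}{3},\ \frac{\kappa L^2}{8\beta}\Big\}.$$
In particular, let $h$ be affine with $|\nabla h|=L$, and let $0<\eta\le L/50$. Then every $\sigma$-diverse ensemble of $(B,\beta)$-regular $(\eta,\nu)$-clones of $h$ has
$$B\ge\frac{\sqrt\kappa L}{2},\qquad \beta\ge\frac{\kappa L^2}{128\eta}.$$

The proof is in Appendix A. Diversity makes the individual gradients longer than their average, so two of them are far apart. Smoothness preserves this difference over a short segment.

**Implications.** Diversity forces a gap, but the guaranteed gap decays like $1/\beta$. The proof uses diversity at a single point. One might expect diversity at every point to give a stronger conclusion. The next theorem shows that, without a restriction on dimension, it does not.

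### 2.4 Upper Bound of the Transfer Gap

**Theorem 2 (Gradient-Diverse Clones).** Let $L,\eta,\nu>0$ and $\beta_0\ge0$. There are an integer
$$m\le C\big(N^2+\kappa N^4L^2/\eta^2\big)$$
and functions $F_1,\dots,F_N:\mathbb R\times[-1,1]^m\to\mathbb R$ with the following property. For every $(L,\beta_0)$-regular model $h$, the models $f_i(x,z)=F_i(h(x),z)$ form a $\sigma$-diverse ensemble of $(\eta,\nu)$-clones of $h$. Each is $(B,\beta)$-regular with
$$B=C\sqrt\kappa L,\qquad \beta=C\Big(\frac{\kappa L^2}{\eta}+\sqrt\kappa\,\beta_0\Big).$$

Section 3 describes the construction, and Appendix B gives the proof. The following two corollaries are proved in Appendix C. As in [1], an attack *transfers* between two models if both are correct at the clean input and both are wrong at the perturbed input.

**Corollary 1 (Full Transferability).** Take the ensemble of Theorem 2 and a labeled input $(x,y)$ in the padded cube with $yh(x)\ge\nu$.

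1. Every $x'$ that fools one member and has $|h(x')|\ge\nu$ transfers to all members.
2. Let $\mathcal P$ be any compact set of allowed perturbed inputs with $\min_{\mathcal P}yh<-3\eta$. Every maximizer over $\mathcal P$ of one member's logistic loss transfers to all members.

**Corollary 2 (Tight Transfer Gap).** Let $0<\epsilon\le1/2$, $L,\beta>0$ and $B\ge C\sqrt\kappa L$. Take the infimum over all dimensions and all $(L,\epsilon)$-sensitive, $\sigma$-diverse ensembles of $N$ models that are $(B,\beta)$-regular. Then
$$\frac18\min\Big\{\sqrt\kappa L\epsilon,\frac{\kappa L^2}{\beta}\Big\}\ \le\ \inf\Delta_\epsilon\ \le\ C\min\Big\{\sqrt\kappa L\epsilon,\frac{\kappa L^2}{\beta}\Big\}.$$

**Implications.** None of $B$, $\beta$ and $m$ depends on $\nu$. For a nonconstant affine $h$, the decision boundaries can therefore be arbitrarily close at a *fixed* smoothness constant and a fixed logit error. Smoothness does not exclude the nearly coincident boundaries pictured in [1, Figure 1].

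The gradient and smoothness costs depend on $N$ only through $\kappa$. Adding members beyond $1/\sigma$ improves the guaranteed gap by at most a constant factor.

The construction also limits any extension of [1, Theorem 2] to ensembles. Fix $\gamma>0$ and $0<\epsilon\le1/2$. Take $h=2\gamma x_1/\epsilon$, $\eta=\nu=\gamma/4$, and any data distribution with $x_1=y\epsilon/2$. The clones have margin at least $3\gamma/4$ on all the data, with
$$B\le C\sqrt\kappa\,\gamma/\epsilon,\qquad \beta\le C\kappa\gamma/\epsilon^2 .$$
By Corollary 1, loss-maximizing attacks of radius $\epsilon$ transfer to all $N$ members with probability one. The order of $B$ here is optimal. By (1) in Appendix A, $\bar f$ is always $B/\sqrt\kappa$-Lipschitz, so at this margin no attack fools all members when $B<3\sqrt\kappa\gamma/(4\epsilon)$. The example does not contradict the theorem of [1], which assumes a sufficiently small attack radius.

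*Does the conclusion survive if negative cosines are also penalized?* For affine models it does, up to logarithms.

**Theorem 3 (Nearly Orthogonal Clones).** Let $h$ be affine with $|\nabla h|=L>0$. Let $N\ge3$, $\tau\in(0,1)$ and $\eta,\nu>0$. For some $m$, there are $N$ models on the padded cube that are $(\eta,\nu)$-clones of $h$, have nonzero gradients, and satisfy $|\cos(\nabla f_i,\nabla f_j)|\le\tau$ everywhere for $i\ne j$. Each is $(B,\beta)$-regular with
$$B=CL\sqrt N\log N,\qquad \beta=C\,N(\log N)^2L^2/\eta .$$

The proof is in Appendix D. These two bounds do not depend on $\tau$, although $m$ does. For $\tau\le1/N$ and $\eta\le L/50$, Theorem 1 shows that they are optimal up to the logarithms.

## 3 Constructing Clones via Simultaneous Switching

This section is an informal guide to Appendix B, for the case $\sigma=0$.

### 3.1 The Switch

Each clone approximates $h$ by a staircase. During one step, a rescaled logit $t$ runs from $-T$ to $T$, and every member must move from $0$ to $1$ with bounded derivatives. After rescaling, the costs are $B\approx TL$ and $\beta\approx T^2L^2/\eta$. Moving one member at a time takes $T\approx N$. We need $T\approx\sqrt N$.

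Give member $i$ an offset $w_i$, and let it move when a common threshold $r$ passes $w_i$. We choose $r$ to be a smoothed quantile of the offsets. Suppose about $Z$ offsets lie near $r$. Raising one of them raises $r$ by about $1/Z$ times as much, so it delays that member and advances the others. This creates a gradient inner product of about $-1/Z$. It cancels the positive contribution $(\partial_tr)^2$ as long as $r$ moves at speed about $1/\sqrt Z$.

Thus $Z$ members can move in time $\sqrt Z$. If $|w|^2=N$, few offsets lie far from the origin, and the total time is $O(\sqrt N)$.

### 3.2 The Offsets

The offsets must be smooth functions of the padding. They must stay on a sphere and vary rapidly, at nearly the same rate in every tangent direction, over the whole cube. Coordinatewise oscillations cannot do this, since they have stationary points.

We use a long product of small rotations, each controlled by its own block of padding coordinates. Every block contributes an almost isotropic derivative, and the other rotations preserve that isotropy.

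## 4 Conclusion

For binary classifiers in unrestricted dimension, we determined up to constants the transfer gap that gradient diversity and smoothness guarantee. The extremal examples include ensembles whose members all copy one model.

The padding and the constants are large, and we make no claim that training finds these ensembles. The clones also have very small gradients in some regions, which the assumptions of [1] allow. A stronger guarantee would need a further assumption, such as low dimension or a lower bound on gradient norms. We leave open whether the optimal costs are attainable with exactly orthogonal gradients, or with padding independent of $\eta$.

# Appendix

Appendix A proves the lower bound. Appendix B proves three lemmas and combines them into Theorem 2. Appendix C proves the corollaries, and Appendix D proves Theorem 3.

Throughout, $S$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,-\frac1{100}]$ and $1$ on $[\frac1{100},\infty)$. For $w\ne0$ we write $P_w=I-ww^\top/|w|^2$.

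## A Proof of the Lower Bound (Theorem 1)

At any input, write $g_i=\nabla f_i$ and $\bar g=\nabla\bar f$. Diversity and $2|g_i||g_j|\le|g_i|^2+|g_j|^2$ give $|\sum_ig_i|^2\le(1+(N-1)\sigma)\sum_i|g_i|^2$. Equivalently,
$$\kappa|\bar g|^2\le\frac1N\sum_i|g_i|^2\le B^2. \tag{1}$$

Let $x,x'$ witness sensitivity. By the mean value theorem, $|\bar g|\ge L$ at some point $x_0$ between them, so $B\ge\sqrt\kappa L$. At $x_0$, since $\kappa\ge4/3$,
$$\frac1{N^2}\sum_{i,j}|g_i-g_j|^2=2\Big(\frac1N\sum_i|g_i|^2-|\bar g|^2\Big)\ge2(\kappa-1)L^2\ge\frac{\kappa L^2}2 .$$
Choose $i,j$ with $a:=|g_i-g_j|\ge L\sqrt{\kappa/2}$.

Move from $x_0$ a distance $s=\min\{\epsilon,a/(2\beta)\}$ in the direction $g_i-g_j$. The segment stays in $\mathcal X$. The gradient of $f_i-f_j$ is $2\beta$-Lipschitz, so $f_i-f_j$ increases by at least $sa-\beta s^2\ge sa/2$. This gives the bound on $\Delta_\epsilon$.

For the last claim, move a distance $1/2$ from the origin along $\nabla h$. The average of the clones increases by at least $L/2-2\eta\ge L/4$, so they are $(L/2,1/2)$-sensitive. Hence $B\ge\sqrt\kappa L/2$ and
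$$4\eta\ge\Delta_{1/2}\ge\min\Big\{\frac{L}{12},\frac{\kappa L^2}{32\beta}\Big\}.$$
Since $4\eta<L/12$, the bound on $\beta$ follows. ∎

## B Proof of the Upper Bound (Theorem 2)

### B.1 Mapping the Padding to a Sphere

**Lemma 1.** Let $n\ge2$, $K\ge1$, $\omega>0$ and $\delta\in(0,1)$. There are $m_0\le n^2\big(1+\omega^2n^2/(K\delta)\big)$ and a smooth map $W:[-1,1]^{m_0}\to\{w\in\mathbb R^n:|w|^2=K\}$ such that $DW$ is $\omega^2$-Lipschitz and, at every point,
$$(1-\delta)P_W\preceq\Gamma:=\omega^{-2}DW\,DW^\top\preceq P_W .$$

*Proof.* Give the skew-symmetric $n\times n$ matrices the inner product $\frac12\operatorname{tr}(H^\top H')$. For $v\in\mathbb R^{n(n-1)/2}$, let $A(v)$ be the skew matrix whose entries above the diagonal are $v$. The map $A$ is an isometry. Nonzero singular values of a skew matrix come in pairs, so $\|A(v)\|\le|v|$.

Put $M=\lceil\omega^2n^2/(K\delta)\rceil$ and $\lambda=\omega/\sqrt{KM}$. Let $z$ consist of $M$ blocks $z^k\in[-1,1]^{n(n-1)/2}$, and define
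$$A_k=\lambda A(z^k),\qquad W(z)=\sqrt K\,e^{A_1}\cdots e^{A_M}e_1 .$$
Each factor is orthogonal, and $\|A_k\|^2\le\lambda^2n^2\le\delta$.

*First derivative.* By Duhamel's formula, the derivative of the exponential at $A_k$ in direction $H$ is
$$e^{A_k/2}\mathcal M_k(H)e^{A_k/2},\qquad \mathcal M_k(H)=\int_{-1/2}^{1/2}e^{sA_k}He^{-sA_k}\,ds .$$
The operator $H\mapsto A_kH-HA_k$ is skew-adjoint with norm at most $2\sqrt\delta$. Hence $\mathcal M_k$ is self-adjoint, with eigenvalues $\int_{-1/2}^{1/2}\cos(s\alpha)\,ds$ for numbers $|\alpha|\le2\sqrt\delta$. These eigenvalues lie in $[1-\delta/6,1]$.

The derivative of $W$ in block $k$ is
$$v\mapsto\lambda\,O_k\mathcal M_k(A(v))O_k^\top W,\qquad O_k=e^{A_1}\cdots e^{A_{k-1}}e^{A_k/2}.$$
Conjugation by $O_k$ is an isometry of the skew matrices. The map $J:H\mapsto HW$ satisfies
$$JJ^\top=\sum_{a<b}(W_be_a-W_ae_b)(W_be_a-W_ae_b)^\top=KP_W .$$
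So each block contributes between $(1-\delta)\lambda^2KP_W$ and $\lambda^2KP_W$ to $DW\,DW^\top$. Summing over blocks and using $\lambda^2KM=\omega^2$ proves the bounds on $\Gamma$.

*Second derivative.* For skew $A',H$, Duhamel's formula bounds the first two derivatives of $s\mapsto e^{A'+sH}$ by $\|H\|$ and $\|H\|^2$. By the product rule, the second derivative of $W$ along a unit vector $(v^1,\dots,v^M)$ has norm at most
$$\sqrt K\Big(\sum_k\lambda|v^k|\Big)^2\le\sqrt K\lambda^2M\le\omega^2 .$$
Thus the Hessian of $c\cdot W$ has operator norm at most $\omega^2$ for every unit vector $c$. It follows that $DW$ is $\omega^2$-Lipschitz. ∎

### B.2 Simultaneous Switching

**Lemma 2.** There are $K\in[1,64\kappa]$ and smooth functions $G_1,\dots,G_N$ from $\mathbb R\times\{w\in\mathbb R^N:|w|^2\le K\}$ to $[0,1]$ with the following properties, where $T=900\sqrt K$ and $\delta=10^{-4}/K$.

1. $G_i(t,w)=0$ for $t\le-T$, and $G_i(t,w)=1$ for $t\ge T$.
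2. $|\nabla G_i|\le C$ and $\|\nabla^2G_i\|\le C$.
3. Suppose $|w|^2=K$, $\theta\in[0,1]$ and $(1-\delta)P_w\preceq\Gamma\preceq P_w$. Then the numbers
$$I_{ij}=\theta\,\partial_tG_i\,\partial_tG_j+\nabla_wG_i^\top\,\Gamma\,\nabla_wG_j$$
satisfy $I_{ij}\le\sigma\sqrt{I_{ii}I_{jj}}$ for $i\ne j$.

*Proof.* We distinguish two cases.

- **Case I: $\sigma\le1/N$.** Put $K=N$ and $\chi\equiv1$.
- **Case II: $\sigma>1/N$.** Put $K=\max\{64,1/\sigma\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-2,2]$, equals $1$ outside $(-3,3)$, and has $|\chi'|\le2$.

In both cases $K\le64\kappa$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Let $\Psi(u)=\int_0^u\psi$, so that $|\Psi|\le1$. With $\langle r\rangle=\sqrt{1+r^2}$, define
$$q(r)=\frac K{\langle r\rangle^2},\qquad b(r)=256\Big(\frac K{\langle r\rangle^3}+\frac{\sqrt K}{\langle r\rangle}\Big),\qquad V(r)=\int_0^rb,$$
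$$R(r,w)=\sum_{k=1}^N\big[\Psi(r-w_k)-\Psi(r)\big],\qquad \Phi(r,w)=V(r)+\chi(r)R(r,w).$$

**Step 1: few summands matter.** Suppose $|r|\ge2$. The $k$th summand of $R$ and all its derivatives vanish unless $|w_k|>|r|-1\ge|r|/2$. There are at most $4K/r^2\le5q$ such indices.

Suppose $|r|<2$. In Case I there are only $N=K\le5q$ summands. In Case II, $\chi R$ vanishes near $r$.

Each summand depends on a single coordinate of $w$, and $|b'|\le3b$. Therefore
$$|\chi R|\le10q,\qquad|\partial_r^2\Phi|\le C(b+q),\qquad|\nabla_w\partial_r\Phi|\le C\sqrt q,\qquad\|\nabla_w^2\Phi\|\le C. \tag{2}$$

**Step 2: $\Phi$ increases in $r$.** We have
$$Z:=\partial_r\Phi=b+\chi\sum_k\psi(r-w_k)+E,\qquad E=\chi'R-N\chi\,\psi(r).$$
In Case I, $E=-K\psi(r)$. In Case II, $E=\chi'R$ is supported on $2\le|r|\le3$, where $|R|\le10q\le2K$. So in both cases $|E|\le4K$, and $E=0$ for $|r|>3$.

For $|r|\le3$ we have $b\ge8K$, so $|E|\le b/2$ everywhere. Also $b\le512K$. Finally $\chi\sum_k\psi(r-w_k)\le K$, directly in Case I and by Step 1 in Case II. Hence
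$$\frac b2+\chi\sum_k\psi(r-w_k)\le Z\le600K. \tag{3}$$

**Step 3: the threshold.** Let $\rho(t)$ be the inverse of the bijection $\rho\mapsto8\int_0^\rho\sqrt b$ of $\mathbb R$, and put $\Lambda(t)=V(\rho(t))$. Then
$$\Lambda'=\frac{\sqrt{b(\rho)}}8,\qquad|\Lambda''|=\frac{|b'(\rho)|}{128\,b(\rho)}\le1 .$$
Since $V(r)\to\pm\infty$ as $r\to\pm\infty$, (2) and (3) show that the equation
$$\Phi(r,w)=\Lambda(t) \tag{4}$$
has a unique solution $r=r(t,w)$. It is smooth by the implicit function theorem. Define
$$G_i(t,w)=S\big(r(t,w)-w_i\big).$$

If $|u-r|\le\langle r\rangle/2$, then $\langle u\rangle/\langle r\rangle\in[\frac12,\frac32]$, and so $b(r)/4\le b(u)\le8b(r)$. If $|\rho-r|$ exceeded $\langle r\rangle/2$, we would get
$$|\chi R|=|V(\rho)-V(r)|\ge\langle r\rangle\,b(r)/8\ge32q,$$
contradicting (2). Thus
$$|\rho-r|\le\langle r\rangle/2,\qquad b(\rho)\le8b(r). \tag{5}$$

Differentiating (4) gives $\partial_tr=\Lambda'/Z$ and $\nabla_wr=p$, where $p_k=\chi\,\psi(r-w_k)/Z$. By (3) and (5),
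$$(\partial_tr)^2\le\frac1{4Z},\qquad|p|^2\le\frac1Z. \tag{6}$$

**Step 4: property 1.** We have
$$8\int_0^{4\sqrt K}\sqrt b\le128\Big(\sqrt K\int_0^\infty\langle u\rangle^{-3/2}du+K^{1/4}\int_0^{4\sqrt K}u^{-1/2}du\Big)\le128(3+4)\sqrt K<T .$$
So $t\ge T$ implies $\rho\ge4\sqrt K$. By (5), $\rho\le r+(1+|r|)/2$. This forces $r>0$, and then $r\ge(2\rho-1)/3\ge\sqrt K+1$. Hence every $G_i$ equals $1$. The case $t\le-T$ is symmetric.

**Step 5: property 2.** Call $i$ *active* if $|r-w_i|\le1/100$. The derivatives of $G_i$ vanish when $i$ is not active.

If some $i$ is active, then $Z\ge1$ by (3). Indeed, either $|r|\le3$ and $b/2\ge4K$, or else $\chi=\psi(r-w_i)=1$. So (6) bounds $|\nabla r|$ at such points.

Now differentiate (4) twice along a unit direction $(\dot t,\dot w)$:
$$Z\ddot r=\Lambda''\dot t^2-\partial_r^2\Phi\,\dot r^2-2\dot r\,\nabla_w\partial_r\Phi\cdot\dot w-\dot w^\top\nabla_w^2\Phi\,\dot w .$$
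By (6), $\dot r^2\le2/Z$. By (3) and the second term of $b$, we have $b\le2Z$ and $\sqrt q\le Z$. Then (2) gives
$$Z|\ddot r|\le C\Big(1+\frac{Z+Z^2}Z+\sqrt Z\Big)\le CZ .$$
Property 2 follows by the chain rule.

**Step 6: property 3.** We may assume that $i$ and $j$ are both active, since otherwise $I_{ij}=0$. Put $v_i=p-e_i$. Then
$$I_{ij}=S'(r-w_i)\,S'(r-w_j)\,\tilde I_{ij},\qquad\tilde I_{ij}=\theta(\partial_tr)^2+v_i^\top\Gamma v_j .$$
As $S'\ge0$, it suffices to prove the inequality for $\tilde I$. We use three estimates.

- Since $p_i=p_j=\chi/Z$, we have $v_i\cdot v_j=|p|^2-2\chi/Z\le(1-2\chi)/Z$.
- The numbers $v_i\cdot w$ and $v_j\cdot w$ differ by $|w_i-w_j|\le1/50$, so their product is at least $-10^{-4}$. Hence $v_i^\top P_wv_j\le v_i\cdot v_j+10^{-4}/K$.
- Since $|v_i|^2,|v_j|^2\le2$ and $\|\Gamma-P_w\|\le\delta$, replacing $P_w$ by $\Gamma$ adds at most $2\cdot10^{-4}/K$.

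By (3), $3\cdot10^{-4}/K\le1/(4Z)$. Together with (6), this yields
$$\tilde I_{ij}\le\frac{3/2-2\chi}{Z}.$$

If $\chi(r)=1$, the right side is negative and we are done.

Otherwise we are in Case II with $|r|<3$. Then $Z\ge4K\ge256$ and $|w_i|\le4$, so
$$|P_wv_i|\ge|P_we_i|-|p|\ge\sqrt{1-16/64}-1/16>0.8 .$$
Thus $\tilde I_{ii}\ge0.64(1-\delta)\ge1/2$, and likewise for $j$. Therefore
$$\tilde I_{ij}\le\frac3{8K}\le\frac\sigma2\le\sigma\sqrt{\tilde I_{ii}\tilde I_{jj}}.\qquad∎$$

### B.3 From Switches to Clones

Let $g_1,\dots,g_N:\mathbb R\times[-1,1]^{m_0}\to[0,1]$ be $C^1$ functions that equal $0$ for $t\le-T$ and $1$ for $t\ge T$, for some $T>0$. Define
$$H_i(t,z)=n+g_i\big(t-(4n+2)T,\,z\big)\quad\text{for }4nT\le t\le4(n+1)T,\ n\in\mathbb Z,$$
$$k_i(x,z)=\frac\eta2\,H_i\Big(\frac{8T\,h(x)}\eta,\,z\Big). \tag{7}$$
The pieces join smoothly, because $H_i=n$ whenever $|t-4nT|\le T$.

**Lemma 3.** For every $\alpha>0$ there are functions $F_i$ on $\mathbb R\times[-1,1]^{m_0+N}$ such that, for every $(L,\beta_0)$-regular $h$, the models $f_i=F_i(h,\cdot)$ have the following properties.

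1. Each $f_i$ is an $(\eta,\nu)$-clone of $h$.
2. Each $f_i-k_i$ is $(\alpha,\alpha)$-regular.
3. Everywhere, $|\nabla f_i|>|\nabla k_i|$ and $\nabla f_i\cdot\nabla f_j=\nabla k_i\cdot\nabla k_j$ for $i\ne j$.

*Proof.* We may assume $\nu<\eta/8$. Choose $N$ disjoint closed intervals of positive length in $(-\nu,\nu)$. Let $s_i$ be smooth and nondecreasing, equal to $-1$ to the left of the $i$th interval and to $1$ to its right. With $N$ further coordinates $\zeta\in[-1,1]^N$ and a number $0<\iota\le\eta/6$, set
$$F_i(u,z,\zeta)=\frac\eta2H_i\Big(\frac{8Tu}\eta,z\Big)+\iota\big(2s_i(u)+\zeta_i\big).$$

Since $|H_i-t/(4T)|\le1$, we have $|F_i-u|\le\eta/2+3\iota\le\eta$. For $|u|\ge\nu$, the first term is zero or has the sign of $u$, and the second term has the sign of $u$. This proves property 1.

Property 2 holds once $\iota$ is small enough, uniformly over $(L,\beta_0)$-regular $h$.

For property 3, note that $\zeta_i$ adds $\iota^2$ to $|\nabla f_i|^2$ and changes no inner product between different members. Where $|h|\ge\nu$, every $s_i'(h)$ vanishes. Where $|h|<\nu$, every $k_i$ is locally zero and $s_i'(h)s_j'(h)=0$ for $i\ne j$. The claim follows in both regions. ∎

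### B.4 Completing the Proof

Take $K,T,\delta$ and $G_i$ from Lemma 2, and put $\omega=8TL/\eta$. Take $W$ from Lemma 1 with $n=N$. Set $g_i(t,z)=G_i(t,W(z))$ and define $k_i$ by (7).

*Regularity.* The map $(x,z)\mapsto(8Th(x)/\eta,\,W(z))$ is $\omega$-Lipschitz, and its derivative is $(\omega^2+\omega\beta_0/L)$-Lipschitz. By property 2 of Lemma 2 and the convexity of the cube, $|\nabla k_i|\le C\eta\omega\le C\sqrt\kappa L$, and $\nabla k_i$ has Lipschitz constant at most
$$C\eta\big(\omega^2+\omega\beta_0/L\big)\le C\big(\kappa L^2/\eta+\sqrt\kappa\beta_0\big).$$

*Diversity.* The chain rule gives $\nabla k_i\cdot\nabla k_j=(\eta\omega/2)^2I_{ij}$ for all $i,j$, with $\theta=|\nabla h|^2/L^2$ and with $\Gamma$ from Lemma 1. By property 3 of Lemma 2, $\nabla k_i\cdot\nabla k_j\le\sigma|\nabla k_i||\nabla k_j|$ for $i\ne j$.

*Conclusion.* Apply Lemma 3 with $\alpha=\min\{L,L^2/\eta\}$. The resulting clones have the stated regularity. They are $\sigma$-diverse by property 3 of that lemma, since $\sigma\ge0$. Finally,
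$$m=m_0+N\le N^2\big(1+10^4\omega^2N^2\big)+N\le C\big(N^2+\kappa N^4L^2/\eta^2\big).\qquad∎$$

## C Proof of the Transferability Results (Corollaries 1 and 2)

*Proof of Corollary 1.* All members agree with $h$ wherever $|h|\ge\nu$. So all are correct at $x$, and the first claim follows.

For the second claim, a maximizer $x^*$ of the loss of $f_i$ minimizes $yf_i$ over $\mathcal P$. Hence $yf_i(x^*)\le\min_{\mathcal P}yh+\eta<-2\eta$. Since $|f_i-f_j|\le2\eta$, we get $yf_j(x^*)<0$ for every $j$. ∎

*Proof of Corollary 2.* The lower bound is Theorem 1. For the upper bound we give two admissible ensembles.

First, take linear models on $[-1,1]^N$ whose gradients have norm $\sqrt\kappa L$ and pairwise cosine $\sigma$. Their average gradient has norm $L$, so they are $(L,\epsilon)$-sensitive. They have $\Delta_\epsilon\le\sqrt{2\kappa}\,L\epsilon$.

Second, apply Theorem 2 with $2L$ in place of $L$, with $\beta_0=0$, and with $\eta=\nu=C\kappa L^2/\beta$. For $C$ large enough, the clones are $(B,\beta)$-regular. They have $\Delta_\epsilon\le4\eta$.

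It remains to choose $h$ so that these clones are sensitive. The function $\varphi(u)=\frac1N\sum_iF_i(u,0)$ satisfies $|\varphi(u)-u|\le\eta$ on $\mathbb R$. So there is a $c$ with $\varphi(c+2L\epsilon)-\varphi(c)\ge L\epsilon$, since otherwise summing consecutive increments would make $\varphi(u)-u$ unbounded. The clones of $h=2Lx_1+c$ are then $(L,\epsilon)$-sensitive, with witnesses $0$ and $\epsilon e_1$. ∎

## D Proof of the Bound for Absolute Cosines (Theorem 3)

We first construct functions on the sphere whose gradients are exactly orthogonal.

**Lemma 4.** There are $C^1$ functions $\phi_1,\dots,\phi_N:\mathbb R^N\setminus\{0\}\to[0,1]$, constant along rays, with the following properties on the unit sphere.

1. The gradients $\nabla\phi_i(u)$ are pairwise orthogonal and tangent to the sphere.
2. $|\nabla\phi_i|\le C\sqrt N$, and $\nabla\phi_i$ is $CN$-Lipschitz.
3. $\phi_i(u)=1$ if $u_i\ge1/(4\sqrt N)$, and $\phi_i(u)=0$ if $u_i\le-1/(4\sqrt N)$.

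*Proof.* Let $Q=[-1,1]^N$, and let $\Pi$ be the projection onto $Q$. For $u\ne0$, let $\xi(u)$ be the unique positive multiple of $u$ with
$$|\xi|+\operatorname{dist}(\xi,Q)=3\sqrt N . \tag{8}$$
Since $\operatorname{dist}(\xi,Q)\le|\xi|\le\operatorname{dist}(\xi,Q)+\sqrt N$, we have
$$\tfrac32\sqrt N\le|\xi|\le2\sqrt N,\qquad\operatorname{dist}(\xi,Q)\ge\sqrt N .$$
Put $\phi_i=S(\xi_i)$. Property 3 is immediate.

Let $|u|=1$ and $a=(\xi-\Pi\xi)/|\xi-\Pi\xi|$. Then $a\cdot u\ge0$, and $a_i=0$ whenever $|\xi_i|\le1$. The left side of (8) has gradient $u+a$ with respect to $\xi$. Implicit differentiation shows that $\xi$ is $C^1$, with
$$\nabla\xi_i=|\xi|\Big(e_i-\frac{u_i\,(u+a)}{1+a\cdot u}\Big). \tag{9}$$

If $\nabla\phi_i\ne0$, then $a_i=0$, so $u_i=e_i\cdot(u+a)$. Also $|u+a|^2=2(1+a\cdot u)$. The bracket in (9) is therefore the reflection of $e_i$ in the hyperplane $(u+a)^\perp$. This reflection is the same for all such $i$, which proves orthogonality. The gradients are tangent because $\phi_i$ is constant along rays.

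By (9), $\|D\xi\|\le(1+\sqrt2)|\xi|\le5\sqrt N$, so $\xi$ is $C\sqrt N$-Lipschitz on the sphere. The map $\xi\mapsto\xi-\Pi\xi$ is $1$-Lipschitz, and its values here have norm at least $\sqrt N$. Hence $a$ is $C$-Lipschitz in $u$. Then (9) shows that $\nabla\xi_i$ is $C\sqrt N$-Lipschitz, and the chain rule gives property 2. ∎

*Proof of Theorem 3.* Put $e=(1,\dots,1)/\sqrt N$, $T=\operatorname{arsinh}(2\sqrt N)\le C\log N$ and $\omega=8TL/\eta$. Apply Lemma 1 in the subspace $e^\perp$, with $n=N-1$, $K=1$ and $\delta=\tau/2$. Define the unit vector $u(t,z)$ and the functions $g_i$ by
$$u(t,z)=\tanh(t)\,e+\operatorname{sech}(t)\,W(z),\qquad g_i(t,z)=\phi_i(u(t,z)).$$
For $t\ge T$,
$$u_i\ge\tanh(t)\Big(\frac1{\sqrt N}-\frac1{\sinh t}\Big)\ge\frac1{4\sqrt N},$$
so $g_i=1$. Symmetrically, $g_i=0$ for $t\le-T$. Define $k_i$ by (7).

*Cosines.* On each step of the staircase, the argument $t$ of $g_i$ is an affine function of $x$ with gradient norm exactly $\omega$. Let $J$ be the derivative of $(x,z)\mapsto u$, and let $u'=\operatorname{sech}(t)\,e-\tanh(t)\,W$. Then
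$$JJ^\top=\omega^2\operatorname{sech}^2(t)\,\big(u'u'^\top+\Gamma\big).$$
The vectors $u,u'$ form an orthonormal basis of the span of $e$ and $W$. So Lemma 1 gives
$$(1-\delta)P_u\preceq u'u'^\top+\Gamma\preceq P_u .$$
We have $\nabla k_i=(\eta/2)J^\top\nabla\phi_i$, and the $\nabla\phi_i$ are orthogonal and tangent to the sphere. Therefore
$$|\nabla k_i\cdot\nabla k_j|\le\frac\delta{1-\delta}|\nabla k_i||\nabla k_j|\le\tau|\nabla k_i||\nabla k_j|\qquad(i\ne j).$$

*Regularity.* On each step, $\|J\|\le\omega$ and $J$ is $C\omega^2$-Lipschitz. Near the junctions between steps, $k_i$ is constant. By Lemma 4 and the convexity of the cube, $k_i$ is $(C\eta\omega\sqrt N,\ C\eta\omega^2N)$-regular. These are the stated bounds.

Lemma 3 with $\alpha=\min\{L,L^2/\eta\}$ now gives clones with nonzero gradients, the same inner products and larger gradient norms. Their absolute cosines are at most $\tau$, and their regularity has the same order. ∎
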